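# Forecast Testing and Persuasion with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much must a decision-maker remember to keep a biased forecaster honest? Jain and Perchet showed that the calibration test leaves an informed expert her Bayesian persuasion value, and asked which tests do better. We answer this question for finite-memory tests that rarely reject any honest forecaster. Payoffs are long-run averages, and an i.i.d. public context selects one of finitely many distributions of the state. We show that tests are equivalent to lossy codes whose letters are the dual prices of the persuasion problem.

With $N$ equally likely contexts, this determines the expert's value against the best test, as $N$ grows and the rate of false rejections vanishes. If the test has $RN$ bits of public memory and $o(N)$ secret memory states, her value on most processes is a distortion–rate function of $R$. At $R=0$ it is the persuasion value, so no such test improves on calibration. In contrast, $\log N+O(1)$ secret bits force approximately honest forecasts on every process of the model.

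**Keywords:** strategic forecasting, calibration, Bayesian persuasion, bounded memory, rate–distortion theory.

**JEL Codes:** C73, D82, D83.

## 1 Introduction

An analyst who earns a commission on purchases can be right on average and still withhold what she knows. She pools weak assets with strong ones and announces the correct average for the pool. Jain and Perchet [2024] measure what this practice is worth. When a receiver checks an informed sender's forecasts for calibration, and the process is stationary and ergodic, she obtains the value of a static persuasion problem. They close by asking which tests make honesty optimal, and which tests minimize misreporting.

The question has force only for a limited receiver. One who could learn and store the whole process would have no use for the sender. Calibration is attractive because it requires little bookkeeping, so it should be compared with other tests of limited complexity. Is the persuasion value an artifact of one convenient test, or is it the cost of using any simple test?

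We measure complexity by memory. In each period a public context, such as the description of an asset, is drawn independently of the past. The sender knows the distribution of the state in each context, and these distributions belong to a fixed finite set. The receiver commits to an arbitrary randomized finite-state test. The sender can see part of its memory, which is *public*, and the rest is *secret*. The only requirement is that every honest forecaster is rejected with small long-run frequency.

Our first result is an equivalence between tests and codes (Theorem 1). A code is a collection of lists, and each list assigns a dual price of the persuasion problem to every context. Every code can be turned into a public test that holds the sender to the cost of its cheapest list. Conversely, every test has an associated code, and the sender can secure the cost of its cheapest list. A test with $m$ public bits and $\ell$ secret bits yields a code of $m+O(2^\ell)$ bits. Both directions hold for each process separately, up to a small error in payoffs, with constants that do not depend on the number of contexts.

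The equivalence lets us solve the receiver's problem when there are $N$ equally likely contexts (Theorems 2 and 3). Let $P$ be the distribution of the true conditional $p$, and let $\mathrm{Per}$ denote the persuasion value. Suppose that $m\to\infty$ and $m/N\to R$, and let the frequency of false rejections vanish. Against the best test, the sender's value on most processes with distribution $P$ tends to

$$
\begin{cases}
\displaystyle \min_{y:\ I(p;y)\le R}\ \mathbb E\big[\mathrm{Per}(\mathrm{Law}(p\mid y))\big] & \text{if } \ell-\log N\to-\infty,\\[2mm]
\text{her payoff from honest reporting} & \text{if } \ell-\log N\to+\infty .
\end{cases}
$$

The minimum is over signals $y$ that carry at most $R$ bits of information about $p$.

Three conclusions follow. First, the value found by Jain and Perchet is not specific to calibration. No test with $o(N)$ public bits and $o(N)$ secret states reduces it on more than a vanishing fraction of processes. Second, whenever persuasion is profitable, a public test needs memory proportional to $N$ to make honesty optimal, and the formula gives the exact constant. Third, secrecy lowers this requirement exponentially, to $\log N$ bits up to an additive constant. A receiver with so little memory cannot exploit the contexts by himself. The sender is then both indispensable and nearly honest.

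We also apply the analysis to a financial app that covers $N$ assets in rotation. This is a single Markov process without contexts, and the receiver may know its law. The same formula describes the best public test.

### 1.1 Related Literature

**Calibration and persuasion:** The closest paper is Jain and Perchet [2024], whose payoffs and punishments we adopt. Guo and Shmaya [2021] and Feng and Tang [2025] study static persuasion with a cost of miscalibration or a bound on it. These papers fix the credibility criterion, whereas we optimize over tests. Our prices are the finite version of those of Dworczak and Martini [2019].

**Expert testing:** Tests that accept the truth can be passed by an uninformed forecaster [Foster and Vohra, 1998, Sandroni, 2003, Shmaya, 2008]. Fortnow and Vohra [2009] study the computational cost of doing so. Our sender is informed and cares about the receiver's action. Her strategy neutralizes bets implicit in the test, an idea taken from defensive forecasting [Vovk et al., 2005]. Work on truthful calibration measures [Haghtalab et al., 2024, Gokul et al., 2026] concerns a forecaster who cares only about her score.

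**Information constraints:** Le Treust and Tomala [2019] obtain a mutual information constraint on the sender's signal from a noisy channel. In our formula the sender communicates freely. The constraint bears on a signal that the receiver chooses in order to minimize her value.

**Bounded rationality:** Counting arguments against finite automata appear in Ben-Porath [1993]. Our conversion of secret states into public bits is analogous to Rabin's [1963] simulation of probabilistic automata with an isolated cut-point. Our public test searches its code through rare random transitions, in the spirit of Cover and Hellman [1970]. The benefit of concealing what is audited is familiar [Lazear, 2006], and our secret audit uses the Brier comparison behind calibeating [Foster and Hart, 2023]. Our contribution is the equivalence with codes, the exact frontier, and lower bounds that cover all finite-state tests.

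### 1.2 Organization

Section 2 defines the game and the class of tests. Section 3 proves the equivalence with codes, derives the frontier and presents the application. Section 4 treats secret tests, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Model

A sender (she) forecasts a state in a finite set $\Omega$ for a receiver (he), who acts in a finite set $A$. Their payoffs are $u_S:\Omega\times A\to[0,1]$ and $u_R:\Omega\times A\to\mathbb R$. Functions of the state are extended linearly to $\Delta\Omega$. Let $\hat a(f)$ be the receiver's best response to $f\in\Delta\Omega$, with ties resolved in the sender's favour and then by a fixed order. Put $\hat u_S(f)=u_S(f,\hat a(f))$. Norms are Euclidean. We use base 2 for $\log$, entropy $\mathrm{Ent}$ and mutual information $I$.

There is a finite set $X$ of contexts with distribution $w$, and a finite set $D\subset\Delta\Omega$ of conditionals. A *process* is a map $\theta:X\to D$. Period $t$ proceeds as follows.

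1. A context $x_t$ is drawn from $w$, independently of the past, and is observed by both players.
2. The sender, who knows $\theta$, announces a forecast $f_t\in\Delta\Omega$, and the test gives its verdict.
3. The state $\omega_t$ is drawn from $\theta(x_t)$ and is observed by both players.

If the sender passes, the receiver plays $\hat a(f_t)$. If she fails, her payoff in that period is $-c$, where $c>0$.

Let $P_\theta\in\Delta D$ be the distribution of $\theta(x)$ under $w$. The pairs $(\omega_t,x_{t+1})$ form a finite Markov chain, so this environment falls within the framework of Jain and Perchet [2024]. Forecasts concern its payoff-relevant coordinate.

**Definition 1** *A test consists of a finite memory set $S\times H$, an initial distribution on it, a verdict function $(z,x,f)\mapsto\{\text{pass},\text{fail}\}$, and a transition kernel $\tau(z'\mid z,x,f,\omega)$, both Borel in $f$. The memory $z=(s,h)$ has $m=\log|S|$ public bits and $\ell=\log|H|$ secret bits. The test is public if $\ell=0$.*

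Only the number of memory states is restricted. The transitions may depend on the context in an arbitrarily complicated way.

The sender knows the test. She observes the verdicts and the public memory $s_t$, and she may randomize. Her *value* $\mathrm{Val}(\theta)$ is the supremum, over her strategies, of the lower limit of her expected average payoff. All our upper bounds also hold for the upper limit.

**Definition 2** *An honest forecaster chooses $f_t$, possibly at random, from $x_t$, $z_t$ and the past, in a world where $\omega_t$ is then drawn from $f_t$. A test has error $\alpha$ if every honest forecaster satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(\text{fail in period }t)\le\alpha .$$

As is usual in expert testing, the receiver must accept the truth whatever generates the states. In particular, he cannot reject a forecaster merely because her forecasts are less informative than he expected. The definition also prevents the validity of a test from resting on secrecy. Proposition 2 relaxes this for tests whose memory is entirely secret.

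Write $\mathrm{Hon}(P)=\sum_pP(p)\hat u_S(p)$. By reporting $\theta(x_t)$, the sender secures $\mathrm{Hon}(P_\theta)-(1+c)\alpha$.

## 3 Main Results

### 3.1 Persuasion problem and prices

Given $\pi\in\Delta D$, a *policy* draws a forecast from a finitely supported distribution $\kappa(\cdot\mid p)$, subject to

$$\sum_p\pi(p)\kappa(f\mid p)(p-f)=0\quad\text{for every }f. \tag{1}$$

The persuasion value $\mathrm{Per}(\pi)$ is the largest expectation of $u_S(p,\hat a(f))$ over policies. The sender's value under calibration is $\mathrm{Per}(P_\theta)$, under the assumptions of Jain and Perchet [2024] on margins and punishments.

A *price* is a vector $\varphi\in\mathbb R^D$ such that $\langle\pi,\varphi\rangle\ge\mathrm{Per}(\pi)$ for all $\pi\in\Delta D$. Taking $\pi$ degenerate shows that $\varphi\ge\hat u_S\ge0$ on $D$.

**Lemma 1** *There are a constant $B\ge1$, a finite set $J$ of prices, and a finite set $F_0$ with $D\subseteq F_0\subset\Delta\Omega$, such that:*

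1. *$\mathrm{Per}(\pi)=\min_{\varphi\in J}\langle\pi,\varphi\rangle$ for every $\pi$.*
2. *Every $\pi$ has an optimal policy with forecasts in $F_0$.*
3. *If $\varphi$ is a price, so is its coordinatewise truncation $\varphi\wedge B$.*
4. *Every price $\varphi$ has a charge $b:\Omega\times A\to[-B,B]$ satisfying*

$$u_S(p,a)-b(p,a)\le\varphi(p)\quad(p\in D,\ a\in A),\qquad b(f,\hat a(f))\le0\quad(f\in\Delta\Omega). \tag{2}$$

A charge costs an honest forecaster nothing in expectation. Net of the charge, no forecast earns more than $\varphi(p)$ when the true conditional is $p$.

### 3.2 Tests and codes

A *price list* $\psi=(\psi_x)_{x\in X}$ assigns a price to each context. A *code* is a finite nonempty set $\Psi$ of price lists. Its cost at a process $\theta$ is

$$\mathrm{Cost}(\Psi,\theta)=\min_{\psi\in\Psi}\sum_xw(x)\psi_x(\theta(x)).$$

**Theorem 1** *There is a constant $K$, depending only on $(D,u_S,u_R,c)$, such that the following hold for every $(X,w)$ and every $\epsilon\in(0,\frac12]$.*

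*(a) For every test with $m$ public bits, $\ell$ secret bits and error $\alpha$, there is a code $\Psi$ with $\log|\Psi|\le m+K2^\ell\log(1/\epsilon)$ such that*

$$\mathrm{Val}(\theta)\ge\mathrm{Cost}(\Psi,\theta)-\epsilon-(1+c)\alpha\quad\text{for every }\theta.$$

*(b) For every code $\Psi$, there is a public test with error $\epsilon$ and $m\le\log|\Psi|+2\log\log(2|\Psi|)+K\log(1/\epsilon)$ such that*

$$\mathrm{Val}(\theta)\le\mathrm{Cost}(\Psi,\theta)+\epsilon\quad\text{for every }\theta.$$

The difficulty in part (a) is the infinite horizon. A test can accumulate a tiny bias or react to a very rare event, so it is not enough for the sender to look approximately honest. She will match two statistics of an honest forecaster exactly. The multipliers on these constraints may be arbitrarily large. Since prices can be truncated, their size does not matter, and only the dimension of the family of multipliers counts.

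The next lemma makes the last point precise. We measure the distance between lists by $\sum_xw(x)\max_p|\psi_x(p)-\psi'_x(p)|$.

**Lemma 2** *Let $k\ge2$ and $\epsilon\in(0,\frac12]$. For $\xi\in\mathbb R^k$, let $\psi^\xi_x(p)=\max_{f\in F_0}q_{x,f,p}(\xi)$, where each $q_{x,f,p}$ is a polynomial of degree at most two. Suppose that $\psi^\xi\ge0$ for all $\xi$. Then the family $\{\psi^\xi\wedge B\}$ contains an $\epsilon$-net of size at most $(1/\epsilon)^{K_0k}$, where $K_0$ depends only on $B$, $|D|$ and $|F_0|$.*

**Proof of Theorem 1(a).**

*Step 1: two potentials.* A *rule* is a map $\sigma:X\to\Delta F_0$. Suppose an honest forecaster uses $\sigma$ for one period from memory $z$. Let $r_\sigma(z)$ be her probability of failing, and let $\Pi_\sigma$ be the resulting transition matrix on memories.

Maximizing the long-run frequency of failure over deterministic rules is a finite Markov decision problem. Let $\gamma(z)$ be its optimal gain. By the linear programming characterization of multichain problems [Puterman, 1994, Chapter 9], a stationary policy attains $\gamma$, and there is a function $v$ on memories such that

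$$\Pi_\sigma\gamma\le\gamma,\qquad r_\sigma+\Pi_\sigma v\le\gamma+v \tag{3}$$

for every deterministic rule. By linearity, (3) holds for every rule. The optimal stationary policy is an honest forecaster, so $\mathbb E\gamma(z_1)\le\alpha$.

*Step 2: the code.* For a function $g$ on memories, define

$$e_g(z,x,f,p)=\sum_\omega\big(p(\omega)-f(\omega)\big)\sum_{z'}\tau(z'\mid z,x,f,\omega)g(z').$$

This is the change in the expected next value of $g$ when the state is drawn from $p$ instead of $f$. For $s\in S$ and $\xi=(\xi',\xi'')\in\mathbb R^H\times\mathbb R^H$, put

$$\psi^{s,\xi}_x(p)=\max_{f\in F_0}\Big\{u_S(p,\hat a(f))-\sum_h\big[\xi'_h\,e_\gamma(s,h,x,f,p)+\xi''_h\,e_v(s,h,x,f,p)\big]\Big\}. \tag{4}$$

Each $\psi_x^{s,\xi}$ is a price. To see this, fix $\pi$ and average the expression in braces over an optimal policy with forecasts in $F_0$. For each $f$, the subtracted term is linear in $p-f$, so it averages to zero by (1). Hence $\langle\pi,\psi_x^{s,\xi}\rangle\ge\mathrm{Per}(\pi)$.

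For each $s$, apply Lemma 2 with $k=2|H|$, and let $\Psi$ be the union of the resulting nets. Its elements are price lists by Lemma 1, and it has the stated size. It does not depend on $\theta$.

*Step 3: the strategy.* Fix $\theta$. At the start of a period, let $s$ be the public memory and let $\beta\in\Delta H$ be the sender's posterior on the secret memory. She chooses a rule $\sigma$ that maximizes

$$\sum_{x,f}w(x)\sigma(f\mid x)\,u_S(\theta(x),\hat a(f))$$

subject to

$$\sum_{h,x,f}\beta(h)w(x)\sigma(f\mid x)\,e_g(s,h,x,f,\theta(x))=0\quad\text{for }g\in\{\gamma,v\}. \tag{5}$$

Honest reporting is feasible. By linear programming duality, the optimal value equals $\sum_xw(x)\psi^{s,\xi}_x(\theta(x))$, where $\xi=(\lambda'\beta,\lambda''\beta)$ for some real multipliers $\lambda',\lambda''$. Truncating at $B$ and passing to the net shows that this value is at least $\mathrm{Cost}(\Psi,\theta)-\epsilon$.

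*Step 4: failures.* Condition on the sender's history. By (5), the expectations of $\gamma(z_{t+1})$ and $v(z_{t+1})$ are the same as if $\omega_t$ were drawn from $f_t$. So (3) gives $\mathbb E\gamma(z_t)\le\alpha$ for all $t$, and

$$\mathbb P(\text{fail in period }t)\le\alpha+\mathbb Ev(z_t)-\mathbb Ev(z_{t+1}).$$

Summing over $t$, her long-run frequency of failure is at most $\alpha$. Each failure lowers her payoff by at most $1+c$. ■

For part (b), the test holds one price list at a time and converts its charges into periods of failure. Occasionally it moves to the next list, with a probability that grows exponentially in the sender's recent payoff net of charges. It therefore spends little time on lists that she can exploit. Appendix A.3 gives the construction.

### 3.3 The optimal test

Now let $w$ be uniform on $N$ contexts, and write $\Theta_P=\{\theta:P_\theta=P\}$. For $R\ge0$, define

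$$\mathrm{Per}_R(P)=\min_{y:\ I(p;y)\le R}\mathbb E\big[\mathrm{Per}(\mathrm{Law}(p\mid y))\big], \tag{6}$$

where $p\sim P$ and $y$ ranges over signals with finitely many values. Replacing each value of $y$ by a price that is optimal at its posterior cannot increase the mutual information. Lemma 1 therefore gives

$$\mathrm{Per}_R(P)=\min\big\{\mathbb E[\varphi(p)]:\ \varphi\text{ is a random element of }J,\ I(p;\varphi)\le R\big\}. \tag{7}$$

Thus $\mathrm{Per}_R(P)-\mathrm{Hon}(P)$ is Shannon's distortion–rate function for the distortion $\varphi(p)-\hat u_S(p)$. In particular, the minima are attained, and $\mathrm{Per}_R(P)$ is continuous, convex and nonincreasing in $R$. It equals $\mathrm{Per}(P)$ at $R=0$ and $\mathrm{Hon}(P)$ for $R\ge\mathrm{Ent}(P)$.

**Theorem 2** *Let there be $N$ equally likely contexts, and let $\epsilon,\delta\in(0,\frac12]$.*

*(a) Fix a test with $m$ public bits, $\ell$ secret bits and error $\alpha$, and put*

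$$R=\frac{m+K2^\ell\log(1/\epsilon)+|D|\log(N+1)+\log(1/\delta)}{N}.$$

*For every $P$, all but a fraction $\delta$ of the processes in $\Theta_P$ satisfy*

$$\mathrm{Val}(\theta)\ge\mathrm{Per}_R(P)-\epsilon-(1+c)\alpha .$$

*(b) For every $R\ge0$ and all large $N$, there is a public test with error $\epsilon$ and $m\le(R+\epsilon)N$ such that $\mathrm{Val}(\theta)\le\mathrm{Per}_R(P_\theta)+\epsilon$ for every $\theta$. For $R=0$, the memory can be taken independent of $N$.*

**Proof.** (a) Let $\Psi$ be the code from Theorem 1(a), and fix $\psi\in\Psi$. Let $E$ be the set of $\theta\in\Theta_P$ with $\frac1N\sum_x\psi_x(\theta(x))<\mathrm{Per}_R(P)$, and suppose that $E$ is nonempty.

Draw $\theta$ uniformly from $E$ and, independently, $x$ uniformly from $X$. Then $p=\theta(x)$ has law $P$. Write $\pi_x$ for its law given $x$. We have

$$\mathrm{Per}_R(P)>\frac1N\sum_x\langle\pi_x,\psi_x\rangle\ge\frac1N\sum_x\mathrm{Per}(\pi_x).$$

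Viewing $x$ as a signal in (6), we conclude that $I(p;x)>R$. By subadditivity of entropy,

$$\log|E|\le\sum_x\mathrm{Ent}(\pi_x)=N\big(\mathrm{Ent}(P)-I(p;x)\big)<N\big(\mathrm{Ent}(P)-R\big).$$

A nonempty $\Theta_P$ has at least $(N+1)^{-|D|}2^{N\mathrm{Ent}(P)}$ elements. So the fraction of $\Theta_P$ on which $\mathrm{Cost}(\Psi,\theta)<\mathrm{Per}_R(P)$ is at most $|\Psi|(N+1)^{|D|}2^{-NR}\le\delta$. Theorem 1(a) gives the claim.

(b) We use the type covering lemma [Csiszár and Körner, 2011, Lemma 9.1]. For the distortion in (7), it states the following. For all large $N$ and every $P$, there is a subset of $J^N$ of size at most $2^{N(R+\epsilon/2)}$ whose cost is at most $\mathrm{Per}_R(P)$ at every $\theta\in\Theta_P$. Take the union of these sets over the at most $(N+1)^{|D|}$ possible $P$, and apply Theorem 1(b).

For $R=0$, use instead the $|J|$ constant lists. Their cost is $\mathrm{Per}(P_\theta)$. ■

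If $m=o(N)$ and $2^\ell=o(N)$, the rate in part (a) tends to zero. On most processes the sender then keeps the value that she has under calibration, up to $(1+c)\alpha+o(1)$.

At the other end of the frontier, $\mathrm{Per}_R(P)=\mathrm{Hon}(P)$ exactly when $R$ is at least

$$R^*(P)=\min\big\{I(p;y):\ \text{honest reporting is an optimal policy at every posterior of }y\big\}.$$

So $R^*(P)$ is the number of public bits per context needed to make honesty asymptotically optimal. It is positive whenever $\mathrm{Per}(P)>\mathrm{Hon}(P)$.

### 3.4 Application: Financial App

The frontier (6) also arises when there are no contexts and the process is known. Consider an app that forecasts $N$ independent assets in rotation. Each asset follows an irreducible aperiodic Markov chain on $\Omega$, with transition matrix $Q$ and invariant law $\nu$. The states $\omega_1,\dots,\omega_N$ are independent with law $\nu$. For $t>N$, the conditional is $p_t=Q(\cdot\mid\omega_{t-N})$.

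Let $D$ be the set of rows of $Q$, and let $P$ be the law of $p_t$. Tests and their errors are defined as in Section 2, with a single context. A test may be designed for this particular $Q$ and $N$.

**Proposition 1** *Against every public test with $m$ bits and error $\alpha$, the app secures $\mathrm{Per}_{m/N}(P)-(1+c)\alpha$. Conversely, for every $R\ge0$, $\epsilon>0$ and all large $N$, some public test with error $\epsilon$ and $m\le(R+\epsilon)N$ holds the app to $\mathrm{Per}_R(P)+\epsilon$.*

For example, suppose that each asset is good or bad and keeps its state with probability $0.95$. The investor buys when the forecast probability of the good state is at least $1/2$, and the app earns 1 per purchase. If $\pi$ is the weight on the optimistic conditional, then $\mathrm{Per}(\pi)=\min\{1,2\pi\}$.

List the pessimistic conditional first. The two prices are $(1,1)$ and $(0,2)$, while $\hat u_S=(0,1)$. The distortion is therefore the Hamming distortion. Since $P$ is uniform,

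$$\mathrm{Per}_R(P)=\tfrac12+h_2^{-1}(1-R),\qquad 0\le R\le1,$$

where $h_2$ is the binary entropy function on $[0,\frac12]$.

| Public bits per asset | 0 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| App's value | 1 | 0.82 | 0.61 | 0.5 |

Under calibration the app sells every asset. To remove its whole gain, a public test needs one bit per asset. That is enough memory for the investor to do without the app.

## 4 Secret tests

By Theorem 1, a public test can replace $\ell$ secret bits with $O(2^\ell)$ public ones, up to lower-order terms and a small loss. We now show that this exponential exchange rate is attained. The receiver secretly selects one context, records the forecasts made there, and compares them with the best constant forecast in hindsight.

**Theorem 3** *Let there be $N$ equally likely contexts, and let $\epsilon\in(0,\frac12]$. There is a test with error $\epsilon$, no public memory and $\ell\le\log N+K_\epsilon$, where $K_\epsilon$ depends only on $\epsilon$ and $|\Omega|$, such that for every process and every strategy of the sender,*

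$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[\mathbf 1_{\{\text{pass in period }t\}}\|f_t-\theta(x_t)\|^2\Big]\le\epsilon. \tag{8}$$

*The test does not depend on $D$ or on the payoffs. Moreover, $\mathrm{Val}(\theta)\le\mathrm{Hon}(P_\theta)+K'\epsilon$, where $K'$ depends only on $D$ and $u_R$.*

Together, Theorems 2 and 3 determine the value on both sides of the threshold $\ell=\log N$.

**Corollary 1** *Fix $\alpha>0$ and $P\in\Delta D$ with rational masses. Let contexts be equally likely, and let $N\to\infty$ through integers for which $\Theta_P\ne\emptyset$. Let $V_N$ be the infimum of $\max_{\theta\in\Theta_P}\mathrm{Val}(\theta)$ over tests with error $\alpha$, at most $m_N$ public bits and at most $\ell_N$ secret bits. Then*

$$V-(1+c)\alpha\le\liminf_N V_N\le\limsup_N V_N\le V$$

*in each of the following cases:*

1. *$\ell_N-\log N\to-\infty$, $m_N\to\infty$ and $m_N/N\to R<\infty$, with $V=\mathrm{Per}_R(P)$;*
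2. *$\ell_N-\log N\to+\infty$, with $V=\mathrm{Hon}(P)$.*

**Proof.** In case 1, the rate in Theorem 2(a) tends to $R$ for fixed $\epsilon$ and $\delta$. This gives the lower bound as $\epsilon\to0$. For the upper bound, apply Theorem 2(b) at rate $R-2\epsilon$ and use continuity. If $R=0$, use its constant-memory test instead. In case 2, use honest reporting and Theorem 3. ■

One might suspect that the lower bound on secret memory comes from protecting honest forecasters who can see that memory. For entirely secret tests it does not.

**Proposition 2** *If $m=0$, Theorems 1(a) and 2(a) remain true when the error bound is required only for honest forecasters who draw $f_t$ independently of the past, from a lottery that depends only on $t$ and $x_t$.*

Finally, the receiver of Theorem 3 needs the sender. Let $\Gamma=\max u_R-\min u_R$, and assume $\Gamma>0$.

**Proposition 3** *Let there be $N$ equally likely contexts. Consider a receiver who has no sender and chooses his action from the current context and a memory of $n$ bits. On all but a fraction $(N+1)^{|D|}2^{\,n-2\epsilon^2N/\Gamma^2}$ of $\Theta_P$, his expected payoff in every period exceeds that of the best constant action by at most $\epsilon$.*

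On most processes, then, logarithmic memory is asymptotically worthless for forecasting. Spent on a secret audit, it makes the receiver's decisions nearly optimal on average over the periods in which the sender passes.

## 5 Conclusion and Future Work

We compared all finite-memory tests that rarely reject honest forecasters, in a model with i.i.d. contexts and finitely many conditionals. Their power over an informed sender is described by codes of persuasion prices. With many equally likely contexts, calibration is as effective as any test with sublinear public memory and sublinearly many secret states. Additional public memory lowers the sender's gain along a distortion–rate curve. Secret memory removes the gain once it exceeds $\log N$ bits by a large constant.

Several questions remain. We have not determined the value in the window $\ell=\log N+O(1)$. Our general public test may take exponentially long to search its code, so a discounted model would call for a joint bound on time and memory. It would also be useful to know how far the equivalence extends to serially dependent contexts, and to environments in which actions affect future states.

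## A Omitted Proofs

### A.1 Proof of Lemma 1

Consider the linear program that maximizes $\sum_{p,a}\rho(p,a)u_S(p,a)$ over $\rho\ge0$, subject to

$$\sum_a\rho(p,a)=\pi(p)\quad\text{for all }p,\qquad\sum_p\rho(p,a)[u_R(p,a)-u_R(p,a')]\ge0\quad\text{for all }a,a'.$$

Every policy induces a feasible $\rho$ with the same value.

For the converse, let $O_a$ be the polytope of distributions on $D$ at whose mean $a$ is a best response. Let $F_0$ be the set of means of the vertices of these polytopes. It contains $D$, because the point mass at $p$ is a vertex of $O_{\hat a(p)}$. If $\rho$ is feasible, each $\rho(\cdot,a)$ is a nonnegative combination of vertices of $O_a$. Announcing the means of these vertices defines a policy, and by the tie-breaking rule its value is at least that of $\rho$. So the program has value $\mathrm{Per}(\pi)$, and item 2 holds.

The dual program minimizes $\langle\pi,\varphi\rangle$ over pairs $(\varphi,\lambda)$ with $\lambda\ge0$ and $\varphi(p)\ge u_S(p,a)-b_\lambda(p,a)$ for all $p,a$, where

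$$b_\lambda(\omega,a)=\sum_{a'}\lambda(a,a')[u_R(\omega,a')-u_R(\omega,a)].$$

Note that $b_\lambda(f,\hat a(f))\le0$ for all $f$. The dual feasible set is thus a polyhedron in the nonnegative orthant, and it does not depend on $\pi$. The minimum is attained at one of its finitely many vertices. Let $J$ consist of the $\varphi$-components of the vertices, and let $B\ge1$ bound $\varphi$ and $|b_\lambda|$ at all vertices. Duality gives item 1.

If $\varphi$ is any price, then $\min_\pi\max_{\varphi'\in\mathrm{conv}J}\langle\pi,\varphi-\varphi'\rangle\ge0$. By the minimax theorem, $\varphi\ge\bar\varphi$ for some $\bar\varphi\in\mathrm{conv}J$. Hence $\varphi\wedge B\ge\bar\varphi$, which gives item 3. The same convex combination of the functions $b_\lambda$ gives item 4. ■

### A.2 Proof of Lemma 2

We combine the sampling argument of Dudley [1978] with a bound on sign patterns. For $n'\ge k\ge2$, any $n'$ polynomials of degree at most two on $\mathbb R^k$ take at most $(100n'/k)^k$ sign patterns in $\{-,0,+\}^{n'}$ [Matoušek, 2002, Theorem 6.2.1].

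Take $M$ truncated lists at pairwise distance greater than $\epsilon$. Their entries lie in $[0,B]$. So at a context drawn from $w$, any two of them differ by more than $\epsilon/2$ in some coordinate with probability at least $\epsilon/(2B)$. Draw $n=k+\lceil(4B/\epsilon)\ln M\rceil$ contexts independently. A given pair is separated in this way at none of them with probability at most $M^{-2}$. Hence some sample separates all pairs.

Consider the polynomials $q_{x,f,p}-i\epsilon/2$, for $x$ in this sample, $f\in F_0$, $p\in D$ and integers $0\le i\le 2B/\epsilon$. If two parameters give the same sign pattern, their truncated lists differ by less than $\epsilon/2$ throughout the sample. The $M$ lists therefore have distinct patterns, and

$$M\le\Big(\frac{300B|D||F_0|\,n}{\epsilon k}\Big)^k.$$

With $y=(\ln M)/k$, this gives $e^y\le K_1(1+y)/\epsilon^2$, where $K_1$ depends only on $B$, $|D|$ and $|F_0|$. Since $1+y\le2e^{y/2}$, we get $y\le2\ln(2K_1/\epsilon^2)\le K_0\ln(1/\epsilon)$. A maximal separated family is an $\epsilon$-net of the required size. ■

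### A.3 Proof of Theorem 1(b)

We first convert charges into failures. Suppose that in each passing period the test selects a charge $b$ before $\omega_t$ is drawn. Put

$$b_t=b(\omega_t,\hat a(f_t)),\qquad g_t=u_S(\omega_t,\hat a(f_t))-b_t.$$

In failing periods put $b_t=g_t=0$.

Fix an integer $d\ge1$. A counter starts at 0. After each passing period it steps up with probability $(1+b_t/B)/2$. Otherwise it steps down, staying put if it is at 0. When it reaches $d$, it is reset to 0 and the sender fails the next $\lceil dB/c\rceil$ periods. She passes in all other periods.

**Lemma 3** *This procedure has error $(1+B/c)/d$. For every strategy and every law of the states, the sender's expected total payoff over $T$ periods is at most $\sum_{t\le T}\mathbb Eg_t+2Bd$.*

**Proof.** Let $n_T$ be the number of resets by period $T$. For an honest forecaster, each attempted step has nonpositive conditional mean by (2). So, before any reset, the square of the counter rises by at most 1 per period in expectation. A reset lowers it by $d^2$. Hence $\mathbb En_T\le T/d^2$, which gives the error bound.

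For any strategy, the attempted steps sum to at most $d(n_T+1)$. Therefore $\sum_{t\le T}\mathbb Eb_t\le Bd(\mathbb En_T+1)$. At least $(n_T-1)dB/c$ of the first $T$ periods are failures. The payoff in period $t$ is $g_t+b_t-c\mathbf 1_{\{\text{fail}\}}$, and the bound follows. ■

Now arrange the $M=|\Psi|$ lists in a cycle. Set

$$\bar B=B+2,\qquad\eta=\frac{\epsilon}{2+\bar B^2/2},\qquad L=\lceil\eta^{-2}\ln(2M)\rceil,\qquad d=\lceil(1+B/c)/\epsilon\rceil.$$

The test holds one list $\psi$ throughout each block of $L$ periods, and runs the counter with the charge of $\psi_{x_t}$. It rounds each $g_t$ up to a multiple $\tilde g_t$ of $\eta$, so that $|\tilde g_t|\le\bar B$. Let $G_j$ be the sum of the $\tilde g_t$ over block $j$. At the end of that block, the test moves to the next list with probability $e^{\eta(G_j-\bar BL)}$.

The error is at most $\epsilon$ by Lemma 3. The memory holds the index of the list, the position in the block, the running sum, and the counter or punishment timer. This takes at most

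$$M\cdot L\cdot(2\bar BL/\eta+1)\cdot(d+\lceil dB/c\rceil)$$

states, which gives the stated bound on $m$.

Fix $\theta$, and let $\psi^*$ attain $V=\mathrm{Cost}(\Psi,\theta)\ge0$. The verdict is determined before the context is drawn. So while the test holds $\psi^*$, (2) gives $\mathbb E[\tilde g_t\mid\text{past}]\le V+\eta$. Put $V'=V+\eta+\eta\bar B^2/2$. Applying Hoeffding's lemma in each period yields

$$\mathbb E\big[e^{\eta G_j}\mid\text{block }j\text{ uses }\psi^*\big]\le e^{\eta LV'}.$$

Because the lists are visited cyclically, the total number of moves is at most $M$ times one plus the number of moves out of $\psi^*$. Taking expectations over the first $n$ blocks, we obtain

$$\sum_{j\le n}\mathbb Ee^{\eta G_j}\le M\big(e^{\eta\bar BL}+ne^{\eta LV'}\big).$$

By Jensen's inequality,

$$\limsup_n\frac1{nL}\sum_{j\le n}\mathbb EG_j\le V'+\frac{\ln M}{\eta L}\le V+\epsilon.$$

Since $g_t\le\tilde g_t$, Lemma 3 completes the proof. ■

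### A.4 Proof of Proposition 1

*Lower bound.* The app announces $\nu$ in the first $N$ periods. For $t>N$, it applies to $p_t$ a policy that is optimal for the prior $\mathrm{Law}(p_t\mid z_t)$. This prior is determined by its earlier choices, so the strategy is well defined.

By (1), the law of $\omega_t$ given $(z_t,f_t)$ is $f_t$. Consider the honest forecaster who draws $f_t$ from the same conditional law given $z_t$ as the app does. By induction on $t$, the two generate the same law of $(z_t,f_t,\omega_t)$. Hence the app fails with long-run frequency at most $\alpha$.

Ignoring failures, its expected payoff in period $t>N$ is $\mathbb E\,\mathrm{Per}(\mathrm{Law}(p_t\mid z_t))\ge\mathrm{Per}_{I_t}(P)$, where $I_t=I(p_t;z_t)$. The conditionals $p_t,\dots,p_{t+N-1}$ are independent and are determined before period $t$. For $j<N$, the memory $z_{t+j}$ is generated from $(z_t,p_t,\dots,p_{t+j-1})$ using fresh randomness. Data processing and the chain rule give

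$$\sum_{j=0}^{N-1}I_{t+j}\le\sum_{j=0}^{N-1}I(p_{t+j};z_t\mid p_t,\dots,p_{t+j-1})\le\mathrm{Ent}(z_t)\le m.$$

The bound follows because $\mathrm{Per}_R(P)$ is convex and nonincreasing in $R$.

*Upper bound.* By (7) and Shannon's rate–distortion theorem [Csiszár and Körner, 2011, Chapter 7], there are an integer $n$ and a subset of $J^n$ of size at most $2^{n(R+\epsilon/2)}$ with the following property. For $n$ independent draws from $P$, the expected average price of its cheapest word is at most $\mathrm{Per}_R(P)+\epsilon$.

For $N\ge n$, divide the periods after $N$ into consecutive groups of length $n$. The conditionals of a group are all determined before the group begins. Once they are, the test stores the index of the cheapest word for them. When the group arrives, the test uses the charges of this word in Lemma 3, with $d=\lceil(1+B/c)/\epsilon\rceil$, and then discards the index. It passes the app in the first $N$ periods.

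At most $N/n+2$ indices are stored at once. The buffer, clocks and counter take $O(\log N)$ further bits. So $m\le(R+\epsilon)N$ for large $N$. If $\varphi_t$ is the price assigned to period $t$, then (2) and $\varphi_t\ge0$ give $\mathbb Eg_t\le\mathbb E\varphi_t(p_t)$. Lemma 3 gives the claim. ■

### A.5 Proof of Theorem 3

Let $\eta=\epsilon/6$ and $L=\lceil49/\eta^8\rceil$, so that $7/(\eta\sqrt L)\le\eta^3$. Write $\delta_\omega$ for the point mass at $\omega$.

*The test.* The test runs in cycles. Each cycle begins with an audit, for which a context $x^*$ is drawn uniformly and kept secret. The sender passes throughout the audit. After each period, the audit ends with probability $1/(LN)$, independently of everything else.

At the first $L^2$ visits to $x^*$ during the audit, the test records $\omega_t$ and a point $\tilde f_t$ of a fixed finite grid with $\|\tilde f_t-f_t\|\le L^{-2}$. When the audit ends, it computes

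$$\mathrm{Reg}=\sum_{t\text{ recorded}}\|\delta_{\omega_t}-\tilde f_t\|^2-\min_{q\in\Delta\Omega}\sum_{t\text{ recorded}}\|\delta_{\omega_t}-q\|^2.$$

If $\mathrm{Reg}\ge\eta L$, the test raises an alarm, and the sender fails for a geometric number of periods with mean $LN/\eta^2$. Then a new cycle begins. The memory holds either $x^*$ and the record, or a single punishment state. So $\ell\le\log N+K_\epsilon$.

Condition on the history before a cycle, and let $a$ be the probability of an alarm in that cycle. Its expected length is $LN(1+a/\eta^2)$. Let $n$ be the number of visits to $x^*$ during the audit. Then $\mathbb En=L$ and $\mathbb En^2\le L+2L^2\le3L^2$. Replacing each $\tilde f_t$ by $f_t$ changes $\mathrm{Reg}$ by at most 3.

*Honest forecasters.* We have $\|\delta_\omega-f\|^2-\|\delta_\omega-q\|^2\le2\langle\delta_\omega-f,q-f\rangle$. With sums over recorded periods, it follows that

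$$\mathrm{Reg}\le3+2\Big\|\sum(\delta_{\omega_t}-f_t)\Big\|+2\Big|\sum\langle\delta_{\omega_t}-f_t,f_t\rangle\Big|.$$

Each sum consists of martingale differences and has second moment at most $\mathbb En=L$. The right-hand side therefore has mean at most $7\sqrt L$, and Markov's inequality gives $a\le\eta^3$. The expected number of failures in the cycle is $aLN/\eta^2$, which is at most $\eta$ times its expected length.

*Strategic senders.* Let $\Lambda$ be the sum of $\|f_t-\theta(x^*)\|^2$ over all visits to $x^*$ during the audit. Note that $\Lambda\le2n$. Let

$$W=\sum_{t\text{ recorded}}\langle\delta_{\omega_t}-\theta(x^*),\ \theta(x^*)-f_t\rangle.$$

This is a sum of martingale differences with $\mathbb EW^2\le2L$. Taking $q=\theta(x^*)$ shows that $\mathrm{Reg}\ge\Lambda+2W-3$ whenever $n\le L^2$. By Markov's inequality,

$$\mathbb P(\Lambda\ge2\eta L)\le a+\mathbb P(n>L^2)+\mathbb P(3+2|W|>\eta L)\le a+\frac7{\eta\sqrt L}\le a+\eta^3.$$

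Using $2n\le\eta n^2/L+L/\eta$, we obtain

$$\mathbb E\Lambda\le2\eta L+3\eta L+\frac L\eta(a+\eta^3)\le6\eta L\Big(1+\frac a{\eta^2}\Big).$$

Nothing that the sender observes during the audit depends on $x^*$, and neither does the audit's length. So the expected sum of $\|f_t-\theta(x_t)\|^2$ over all periods of the audit is $N\,\mathbb E\Lambda$. This is at most $6\eta=\epsilon$ times the expected length of the cycle.

*Long-run averages.* Sum these conditional bounds over the cycles that begin by period $T$. Since the durations are geometric, the expected total length of these cycles is at most $T+LN(1+\eta^{-2})$. This proves the error bound and (8).

Finally, $D$ and $A$ are finite. So there is $r>0$ such that $\hat a(f)$ is a best response to $p\in D$ whenever $\|f-p\|<r$. The tie-breaking rule then gives

$$u_S(p,\hat a(f))\le\hat u_S(p)+\|f-p\|^2/r^2\quad\text{for all }f.$$

In failing periods the payoff is $-c\le\hat u_S(\theta(x_t))$. Hence (8) yields $\mathrm{Val}(\theta)\le\mathrm{Hon}(P_\theta)+\epsilon/r^2$. ■

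### A.6 Proof of Proposition 2

The sender uses a deterministic sequence of rules $\sigma_t$, defined recursively. Let $\beta_t$ be the unconditional law of the memory in period $t$. She solves the program in Step 3 of the proof of Theorem 1(a) with $\beta=\beta_t$, but imposes (5) for every $g\in\mathbb R^H$. Honest reporting remains feasible.

By induction, $\beta_t$ is also the law of the memory under the honest forecaster who uses the rules $\sigma_t$. The two therefore have the same probability of failure in every period, and this forecaster belongs to the restricted class.

By duality, the value of the program is $\sum_xw(x)\psi_x^{\beta_t,g}(\theta(x))$ for some $g\in\mathbb R^H$, where

$$\psi^{\beta,g}_x(p)=\max_{f\in F_0}\Big\{u_S(p,\hat a(f))-\sum_h\beta(h)\,e_g(h,x,f,p)\Big\}.$$

For all $(\beta,g)\in\mathbb R^H\times\mathbb R^H$, these are prices, by the argument following (4). The expression in braces has degree at most two in $(\beta,g)$. Lemma 2 with $k=2|H|$ gives the required code. The proof of Theorem 2(a) is unchanged. ■

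### A.7 Proof of Proposition 3

Each memory state determines a map $\mathbf a:X\to\Delta A$. The current context is independent of the memory. So the receiver's expected payoff in any period is at most the largest value of $\frac1N\sum_xu_R(\theta(x),\mathbf a(x))$ over these $2^n$ maps.

Fix one map. Let $E\subseteq\Theta_P$ be the set on which this value exceeds the payoff of the best constant action by more than $\epsilon$, and suppose that $E$ is nonempty. Draw $\theta$ uniformly from $E$ and $x$ uniformly from $X$. If $\theta(x)$ and $x$ were independent, the map could not beat the best constant action. So their joint law is at total variation distance at least $\epsilon/\Gamma$ from the product of its marginals.

Pinsker's inequality gives $I(\theta(x);x)\ge2\epsilon^2/\Gamma^2$. The entropy count in the proof of Theorem 2(a) then yields

$$|E|/|\Theta_P|\le(N+1)^{|D|}2^{-2\epsilon^2N/\Gamma^2}.$$

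A union bound over the memory states completes the proof. ■
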